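# Diophantine Limits on LaSalle–Yoshizawa Dissipation Rates for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the rate at which a common non-strict Lyapunov function can dissipate a convergent output. A switched linear system with six states, three Hurwitz subsystems, and an irrational parameter $\alpha\in(0,1)$ is constructed. Its Euclidean norm is nonincreasing, and one coordinate $y$ tends to zero under arbitrary switching. A common non-strict Lyapunov function with $\dot V\le-|y|^p$ is shown to exist if and only if $p\ge6$ and $\inf_{m,q}q^{p/2}|\alpha-m/q|>0$, even when nonsmooth and time-varying functions are allowed. For any prescribed class $\mathcal K$ function $\varphi$, the inequality $\dot V\le-\varphi(|y|)$ is impossible for a residual set of $\alpha$. The same impossibility is obtained with two subsystems in dimension 25 and, if $\varphi$ has a computable positive lower bound, with a fixed number of integer matrices of fixed size. The six-state system is the closed loop of a gradient adaptive controller, and $y$ is a parameter estimation error.

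## I. Introduction

The subject of this paper is the quantitative strength of the LaSalle–Yoshizawa method for switched systems. Motivated by adaptive control, Kamalapurkar, Rosenfeld, Parikh, Teel, and Dixon [1] show that a common non-strict Lyapunov function with $\dot V\le-W(x)$ yields $W(x(t))\to0$ under arbitrary switching. Their function $V$ may be time-varying, nonsmooth, and nonregular. To conclude that an error $y$ converges, one seeks a bound $W\ge\varphi(|y|)$. The rate $\varphi$ then limits the total time that the error can spend above each level. It is quadratic in the design examples of [1].

For linear subsystems, a quadratic rate might be expected whenever the state is stable and the error converges. This is true for a single subsystem. It is also true when the whole state converges under arbitrary switching, because the convergence is then exponential. The question addressed here is whether a quadratic rate, or any other prescribed rate, is available in general.

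Known negative results concern other features of the method. Orłowski, Chaillet, and Sigalotti [2] show that a dissipation inequality does not imply uniform convergence of the output, and conditions that restore uniformity are given in [3]. Arbitrarily slow convergence over restricted classes of switching signals is established in [4]. However, a slowly converging output can still be square integrable, so these results do not restrict $\varphi$. Results such as [5]–[7] limit the degree or the structure of $V$ for switched linear systems, whereas the obstructions developed here apply to every $V$.

This paper determines all the attainable power rates for an explicit family with six states, three subsystems, and two frequencies, $1$ and $\alpha$. The threshold exponent is
$$2\max\{3,\mu(\alpha)\},$$
where $\mu(\alpha)$ is the irrationality exponent of $\alpha$ (Theorem 1 and Corollary 1). Hence, the best exponent is exactly 6 for algebraic irrational $\alpha$, and no exponent is attainable for Liouville $\alpha$. Every prescribed rate fails for a residual set of $\alpha$ (Theorem 2). In higher dimensions, prescribed rates also fail with two subsystems (Theorem 3), and computable rates fail with integer coefficients (Theorem 4).

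Several ideas are borrowed. The description of norm-preserving motions through an auxiliary bilinear system is due to Balde, Jouan, and Naciri [8]. Irrational parameters are used to produce other pathologies of switched systems in [9], [10], and Diophantine conditions govern the decay of pointwise damped strings [11]. The simulation of machines by piecewise constant or piecewise affine dynamics follows [12], [13]. A different embedding of discrete dynamics in continuous-time switched linear systems appears in [14].

Section II fixes the notation, and Section III introduces the problem and the system. Sections IV and V develop the two matching bounds, which are combined in Section VI. Section VII treats two subsystems and integer coefficients. Section VIII gives the adaptive interpretation, and Section IX concludes. Technical proofs are collected in the appendix.

## II. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathbb C$ is identified with $\mathbb R^2$. The Clarke gradient of $V$ is $\partial V$, and $\operatorname{co}$ denotes the convex hull. A *gauge* is a continuous, strictly increasing function $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\varphi(0)=0$. The letters $c$ and $C$ denote positive constants that may depend on $\alpha$ and on the gauge, and may change from line to line.

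In a fraction $m/q$, $m$ is an integer and $q$ is a positive integer. Consecutive continued fraction convergents $m'/q'$ and $m/q$ of an irrational $\alpha$ are in lowest terms and satisfy [15]
$$|\alpha-m/q|<q^{-2},\qquad |\alpha-m'/q'|<(qq')^{-1}.\tag{1}$$
The exponent $\mu(\alpha)$ is the supremum of the numbers $s$ such that $|\alpha-m/q|<q^{-s}$ for infinitely many fractions. For a positive function $\vartheta$, the set $\mathcal E(\vartheta)$ consists of the irrational $\alpha\in(0,1)$ such that $|\alpha-m/q|<\vartheta(q)$ for fractions with arbitrarily large $q$. It is a countable intersection of dense open sets, and hence residual and nonempty.

## III. Switched linear systems and dissipation rates

Consider finitely many subsystems and a scalar output,
$$\dot x=A_\sigma x,\qquad y=Lx,\qquad A_\sigma+A_\sigma^T\preceq0.\tag{2}$$
A *solution* is a solution of $\dot x=A(t)x$, where $A(t)\in\operatorname{co}\{A_\sigma\}$ is measurable. By [1, Proposition 1], this class contains the Filippov and Krasovskii solutions generated by state-dependent switching signals. A *switched trajectory* is a solution on $\mathbb R_{\ge0}$ for which $A(t)\in\{A_\sigma\}$ has finitely many switches on bounded intervals. The norm of every solution is nonincreasing.

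**Definition 1.** A gauge $\varphi$ is an *admissible rate* for (2) if there exist an open ball $\mathcal D$ centered at the origin, continuous positive definite functions $\underline W,\overline W$ on $\mathcal D$, and a locally Lipschitz function $V:\mathcal D\times\mathbb R_{\ge0}\to\mathbb R$ such that $\underline W(x)\le V(x,t)\le\overline W(x)$ and
$$\max_{v\in\partial V(x,t)}v^T[A_\sigma x;1]\le-\varphi(|Lx|)\tag{3}$$
for all $\sigma$, all $x\in\mathcal D$, and almost all $t$. △

That is, $V$ is a common non-strict Lyapunov function in the sense of [1, Definition 2], with $W=\varphi(|y|)$. The next two lemmas relate admissibility to trajectories. Both use standard arguments, given in the appendix. The second is a linear version of the relaxation theorem in [16].

**Lemma 1.** If $\varphi$ is admissible, then there exist $r,M>0$ such that
$$\int_0^T\varphi(|y|)\,dt\le M\tag{4}$$
for every $T$ and every solution with $\|x(0)\|\le r$. Conversely, a convex gauge that satisfies (4) is admissible with a convex, time-invariant $V$. If that gauge is a power, then $V$ can be defined on the whole state space.

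**Lemma 2.** If $\int_0^\infty\varphi(|y|/2)\,dt=\infty$ along some solution, then $\int_0^\infty\varphi(|y|)\,dt=\infty$ along some switched trajectory.

The main system has the state $x=(z,w)$, where $z\in\mathbb R$ and $w=(y,\xi_1,\xi_2)\in\mathbb R\times\mathbb C^2$. For an irrational $\alpha\in(0,1)$, and with $a:=[\operatorname{Re}\xi_1;\operatorname{Re}\xi_2]$, it is given by
$$\begin{aligned}\dot z&=-z+y-u^Ta,&\qquad \dot y&=-z,\\ \dot\xi_1&=i\xi_1+u_1z,&\dot\xi_2&=i\alpha\xi_2+u_2z.\end{aligned}\tag{5}$$
The three subsystems correspond to
$$u\in\{[-1;-1],\ [3;-1],\ [-1;3]\}.\tag{6}$$
Solutions correspond to measurable $u$ with values in the triangle spanned by (6). The triangle contains the closed unit disc, and $\|u\|<4$ on it. Along every solution,
$$\tfrac{d}{dt}\|x\|^2=-2z^2.\tag{7}$$
With the isometries $G_tw:=(y,e^{it}\xi_1,e^{i\alpha t}\xi_2)$, variation of constants gives
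$$w(t)=G_tw(0)+\int_0^tG_{t-s}\big(-1,u_1(s),u_2(s)\big)\,z(s)\,ds.\tag{8}$$

Each subsystem is Hurwitz. Indeed, if $u$ is one of the vectors in (6) and $z$ vanishes on an interval, then $y-u^Ta$ vanishes there. Since the frequencies $0,1,\alpha$ are distinct and $u_1u_2\ne0$, it follows that $w=0$. By (7), $\|e^{A_\sigma t}\|<1$ for all $t>0$.

The analysis rests on the following observation. While $\|a\|\ge|y|>0$, the choice $u=ya/\|a\|^2$ keeps $z=0$, so that no energy is lost. Losses are forced only when $a$ passes close to the origin. Section IV bounds these losses from below, and Section V constructs solutions that keep them small.

## IV. Dissipation forced by the output

For $0<\varepsilon\le1$, let $q(\varepsilon)$ be the least denominator of a convergent of $\alpha$ that is at least $32\pi/\varepsilon$. Define the positive nondecreasing function
$$R(\varepsilon):=\min\{\varepsilon^6,\ \varepsilon^2/q(\varepsilon)^2\}.$$

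**Lemma 3.** Let $x$ be a solution of (5) on $\mathbb R_{\ge0}$ with $\|x(0)\|\le1$, and let $\varepsilon:=|y(t_0)|>0$. There exists $t_1\in(t_0,\,t_0+2\pi q(\varepsilon)]$ such that $|y|\le2\varepsilon$ on $[t_0,t_1]$ and
$$\int_{t_0}^{t_1}z^2\,dt\ge c\,q(\varepsilon)R(\varepsilon).$$

*Proof.* Shift time so that $t_0=0$. Let $\eta:=\varepsilon/16$, $q:=q(\varepsilon)\ge2\pi/\eta$, and $\tau:=2\pi q$. Let $t_1$ be the largest $t\le\tau$ such that $\int_0^t|z|\,ds\le\eta/4$. Define
$$\bar a(t):=[\operatorname{Re}(e^{it}\xi_1(0));\ \operatorname{Re}(e^{i\alpha t}\xi_2(0))],$$
so that $\|\dot{\bar a}\|\le1$. By (8),
$$|y(t)-y(0)|\le\eta/4,\qquad\|a(t)-\bar a(t)\|\le\eta,\qquad t\in[0,t_1].\tag{9}$$
If $t_1<\tau$, then the Cauchy–Schwarz inequality gives $\int_0^{t_1}z^2\,dt\ge\eta^2/(16\tau)\ge cqR(\varepsilon)$, as required.

Suppose that $t_1=\tau$. Select $s_0\in[0,\pi)$ with $\bar a_1(s_0)=0$, and let $s_k:=s_0+k\pi$ for $0\le k<q$. Then $\bar a_1(s_k)=0$ and $\bar a_2(s_k)=|\xi_2(0)|\sin(\pi(\beta+k\alpha))$ for some $\beta$. If $m/q$ is the convergent with denominator $q$, then (1) gives
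$$\|\bar a(s_k)\|\le\pi\operatorname{dist}(\beta+km/q,\mathbb Z)+\pi/q.$$
The $q$ points $\beta+km/q$ are equally spaced modulo 1. At least $\eta q/\pi-1\ge\eta q/(2\pi)$ of them lie within $\eta/(2\pi)$ of $\mathbb Z$. For each such $k$, $\|\bar a(s_k)\|\le\eta$.

The corresponding intervals $I_k:=[s_k,s_k+\eta]$ are disjoint and lie in $[0,\tau]$. On each of them, (9) gives $\|a\|\le3\eta$, and hence $|u^Ta|\le12\eta$. Therefore,
$$\operatorname{sgn}(y(0))\,(\dot z+z)\ge16\eta-\eta/4-12\eta\ge3\eta$$
almost everywhere on $I_k$. The function $e^{t-s_k}z(t)$ is thus monotone on $I_k$, with slope at least $3\eta$ in absolute value. Its modulus is below $3\eta^2/4$ on a set of length at most $\eta/2$, and $|z|\ge\eta^2/2$ on the rest of $I_k$. Hence, $\int_{I_k}z^2\,dt\ge\eta^5/8$. Summation over $k$ gives $\int_0^\tau z^2\,dt\ge\eta^6q/(16\pi)\ge cqR(\varepsilon)$. ∎

**Proposition 1.** If a convex gauge satisfies $\varphi(2\varepsilon)\le CR(\varepsilon)$ for all $\varepsilon\in(0,1]$, then it is admissible for (5).

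*Proof.* Let $\|x(0)\|\le1$. By Lemma 3, there is a constant $C_1$ such that every $t_0$ with $y(t_0)\ne0$ is the left endpoint of an interval over which $\int\varphi(|y|)\,dt\le C_1\int z^2\,dt$. Consider the closed set
$$S:=\Big\{t\ge0\ \Big|\ \int_0^t\varphi(|y|)\,ds\le\int_0^t(C_1z^2+e^{-s})\,ds\Big\},$$
which contains $0$. If $t_0\in S$ and $y(t_0)\ne0$, then the interval above supplies a larger element of $S$. If $t_0\in S$ and $y(t_0)=0$, then $\varphi(|y(s)|)\le e^{-s}$ near $t_0$, with the same consequence. Hence, $S$ is unbounded. By (7), the bound (4) holds with $r=1$ and $M=1+C_1/2$, and Lemma 1 applies. ∎

## V. Switching that sustains the output

The *cost* of a nonzero solution on $[t_0,t_1]$ is $\ln(\|x(t_0)\|/\|x(t_1)\|)$. Cost is unchanged by scaling and is additive under concatenation. A solution *coasts* if $z=0$ and $u=ya/\|a\|^2$, with $u=0$ when $y=0$. Coasting is possible while $\|a\|\ge|y|$. It has zero cost, and $w$ evolves by $G_t$.

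The following lemma shows that small corrections have quadratic cost. Let
$$K:=\{G_{-1/2}(0,\pm1,e^{i\psi})\mid\psi\in\mathbb R\}.$$

**Lemma 4.** There exists $\delta_0>0$ with the following property. If $\operatorname{dist}(w,K)\le\delta_0$ and $\delta:=\|w'-G_{1/2}w\|\le\delta_0$, then a solution of (5) on $[0,1/2]$ joins $(0,w)$ to a positive multiple of $(0,w')$ at cost at most $C\delta^2$.

*Proof.* See the appendix. ∎

Let $X(\varepsilon,\psi)$ denote either of the two states with $z=0$ and $w=(\varepsilon,\pm1,e^{i\psi})$. The solutions below are assembled from *stages* of length $\pi$. The sign of $\xi_1$ is reversed by each stage and plays no other role.

**Lemma 5.** Let $\varepsilon,\varepsilon'\ge0$ and $\delta:=|\varepsilon'-\varepsilon|+|\psi'-\psi-\alpha\pi|$. If $\varepsilon$ and $\delta$ are sufficiently small, uniformly in $\psi$, then a solution on $[0,\pi]$ joins $X(\varepsilon,\psi)$ to a positive multiple of $X(\varepsilon',\psi')$, satisfies $y=\varepsilon$ on $[0,1]$, and has cost at most $C(\delta^2+\varepsilon^5)$. The cost is at most $C\delta^2$ provided
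$$|\cos(\psi+\alpha\pi/2)|\ge3\varepsilon.\tag{10}$$

*Proof.* During coasting from $X(\varepsilon,\psi)$, $a(t)=[\pm\cos t;\cos(\psi+\alpha t)]$. If $t\in[0,\pi]$ and $|t-\pi/2|\ge2\varepsilon$, then $|a_1|\ge\varepsilon$. Under (10), $|a_2|\ge\varepsilon$ at the remaining times. In that case, coast until $t=\pi-1/2$ and apply Lemma 4.

If (10) fails, then $\varepsilon>0$. Coast until $\pi/2-4\varepsilon$, and apply $u=0$ until $\pi/2+4\varepsilon$. While $u=0$, the quantity $y^2+z^2$ is nonincreasing. Hence, $|y|\le\varepsilon$, and $\dot z=-z+y$ gives $|z|\le8\varepsilon^2$.

On $[\pi/2+4\varepsilon,\pi/2+12\varepsilon]$, prescribe $z$ to return linearly to zero, so that $|\dot z|\le\varepsilon$. This is realized by
$$u=(y-z-\dot z)\,a/\|a\|^2.$$
As long as $\|u\|\le1$, (8) gives
$$\|w(t)-G_tw(0)\|\le\sqrt2\cdot16\varepsilon\cdot8\varepsilon^2\le200\varepsilon^3.\tag{11}$$
For small $\varepsilon$, it follows that $\|a\|\ge\sin(4\varepsilon)-200\varepsilon^3\ge3\varepsilon$ and $|y-z-\dot z|\le5\varepsilon/2$. Thus, $\|u\|\le5/6$, and the maneuver can be completed. By (7), its cost is at most $C\varepsilon^5$.

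The same lower bound on $\|a\|$ permits coasting from $\pi/2+12\varepsilon$ until $\pi-1/2$, and coasting preserves (11). Lemma 4 completes the stage at cost at most $C(\delta+200\varepsilon^3)^2$. ∎

There are now two ways to hold the output at the level $\varepsilon$. The first is to pay $\varepsilon^5$ in a fraction of the stages that is of order $\varepsilon$. The second is to detune $\alpha$ to a nearby fraction, so that (10) never fails.

**Proposition 2.** Let $\varphi$ be a gauge that satisfies one of the following conditions.

- (A) $\limsup_{\varepsilon\to0}\varphi(\varepsilon)/\varepsilon^6=\infty$.
- (B) There are fractions $m_k/q_k\to\alpha$ such that $\varphi(1/q_k)/|\alpha-m_k/q_k|^2\to\infty$.

Then $\int_0^\infty\varphi(|y|)\,dt=\infty$ along some switched trajectory of (5).

*Proof.* All states in the construction are specified up to positive multiples. The first step is to pass through $X(\varepsilon,\psi_0),\dots,X(\varepsilon,\psi_N)$, for any given $N$, at cost at most $CN\ell$, where $\ell$ is specified below.

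In case (A), let $\ell:=\varepsilon^6$ and $\psi_j:=\psi_0+j\alpha\pi$. If $\psi_0$ is uniformly distributed modulo $2\pi$, then each stage violates (10) with probability $(2/\pi)\arcsin(3\varepsilon)\le3\varepsilon$. Hence, for some $\psi_0$, at most $3\varepsilon N$ stages violate it. Lemma 5, with $\delta=0$, gives the claimed cost.

In case (B), let $\varepsilon:=1/(3q)$, $\ell:=|\alpha-m/q|^2$, and
$$\psi_j:=\frac{(1-\alpha)\pi}{2}+\frac{(2jm+1)\pi}{2q}.$$
Since $2jm+1$ is odd,
$$|\cos(\psi_j+\alpha\pi/2)|=\Big|\sin\frac{(2jm+1)\pi}{2q}\Big|\ge\sin\frac{\pi}{2q}\ge3\varepsilon.$$
Every stage satisfies (10). Lemma 5, with $\delta=\pi|\alpha-m/q|$, gives the claimed cost.

The second step is to enter and leave this sequence of stages. From any $X(0,\psi)$, coasting advances the phase by $\alpha\pi$ per stage. Since $\alpha$ is irrational, some stage ends with a phase within $\varepsilon$ of $\psi_0$ modulo $2\pi$. Replace that stage by one that ends at $X(\varepsilon,\psi_0)$. After the $N$ stages, use one more to reach $X(0,\psi_N+\alpha\pi)$. By Lemma 5, the resulting *block* has cost at most $C(\varepsilon^2+N\ell)$, and it can be followed by any other block.

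Finally, either hypothesis supplies pairs $(\varepsilon_k,\ell_k)\to0$ with $\varphi(3\varepsilon_k)/\ell_k\to\infty$. Pass to a subsequence for which Lemma 5 applies and
$$\varepsilon_k^2\le2^{-k},\qquad \ell_k\le2^{-k},\qquad \varphi(3\varepsilon_k)\ge2^k\ell_k.$$
Concatenate the blocks with $N_k:=\lceil2^{-k}/\ell_k\rceil$. Since $N_k\ell_k\le2^{1-k}$, the total cost is finite, and the norm of the resulting solution is bounded away from zero. After scaling, every stage starts at a state $\lambda X(\cdot,\cdot)$ with $\lambda\ge6$. Each of the $N_k$ central stages of block $k$ then has $y\ge6\varepsilon_k$ for one unit of time. Hence,
$$\int_0^\infty\varphi(|y|/2)\,dt\ge\sum_kN_k\varphi(3\varepsilon_k)\ge\sum_k1=\infty,$$
and Lemma 2 applies. ∎

## VI. Sharp dissipation rates

Propositions 1 and 2 match for power gauges, which yields the main result.

**Theorem 1.** Let $\alpha\in(0,1)$ be irrational. Some gauge is admissible for (5), and $y(t)\to0$ along every solution. For each $p>0$, the following statements are equivalent.

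1. The rate $\varphi(s)=s^p$ is admissible.
2. $\int_0^\infty|y|^p\,dt<\infty$ along every switched trajectory.
3. $p\ge6$ and $\displaystyle\inf_{m,q}\,q^{p/2}\,|\alpha-m/q|>0$.

When they hold, the common non-strict Lyapunov function can be taken convex, time-invariant, and globally defined.

*Proof.* The function $\varphi(s):=\frac12\int_0^sR(\min\{v/2,1\})\,dv$ is a convex gauge with $\varphi(2\varepsilon)\le R(\varepsilon)$ on $(0,1]$. It is admissible by Proposition 1. Since $y$ is Lipschitz in time, (4) and Barbălat's lemma give $y\to0$ for small initial states, and hence, by scaling, for all initial states.

Statement 1 implies statement 2 by Lemma 1 and scaling.

Suppose that statement 3 fails. If $p<6$, then $s^p$ satisfies (A). If the infimum is zero, then a minimizing sequence of fractions converges to $\alpha$ and satisfies (B). In both cases, Proposition 2 shows that statement 2 fails.

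Suppose that statement 3 holds, and let $\gamma>0$ be the infimum. The convergent $m'/q'$ that precedes the one with denominator $q(\varepsilon)$ has $q'<32\pi/\varepsilon$. By (1),
$$\gamma\,(q')^{-p/2}\le|\alpha-m'/q'|<\frac1{q'q(\varepsilon)}.$$
Hence, $q(\varepsilon)\le C\varepsilon^{1-p/2}$. Since $p\ge6$, it follows that $R(\varepsilon)\ge c\varepsilon^p$. Proposition 1 and Lemma 1 give statement 1 and the last assertion. ∎

**Corollary 1.** The infimum of the admissible exponents for (5) is $2\max\{3,\mu(\alpha)\}$, and it takes every value in $[6,\infty]$. For almost every $\alpha$, and for every algebraic irrational $\alpha$, the admissible exponents are exactly $p\ge6$. If $\mu(\alpha)=\infty$, then no common non-strict Lyapunov function has a continuous semialgebraic or real analytic bound $W$ that is positive wherever $y\ne0$.

*Proof.* The infimum in statement 3 is positive if $p/2>\mu(\alpha)$ and zero if $p/2<\mu(\alpha)$. The exponent $\mu$ takes every value in $[2,\infty]$. It equals 2 almost everywhere and, by Roth's theorem, at algebraic irrationals [15]. For the last assertion, the Łojasiewicz inequality [17] states that such a $W$ satisfies $W\ge\kappa|y|^p$ on a small closed ball, for some $\kappa,p>0$. Division of $V$ by $\kappa$ would make $s^p$ admissible. ∎

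Rates flatter than every power can be excluded as well.

**Theorem 2.** For every gauge $\varphi$, there is a residual set of irrational $\alpha\in(0,1)$ for which (5) has a switched trajectory with
$$\int_0^\infty\varphi(\kappa|y|)\,dt=\infty\qquad\text{for all }\kappa>0.$$
For these $\alpha$, the rate $\varphi$ is not admissible.

*Proof.* Let $\vartheta(q):=(\varphi(q^{-2})/q)^{1/2}$ and $\alpha\in\mathcal E(\vartheta)$. The gauge $s\mapsto\varphi(s^2)$ satisfies (B), so $\int_0^\infty\varphi(y^2)\,dt=\infty$ along some switched trajectory. Since $y\to0$, eventually $y^2\le\kappa|y|$. Thus, (4) fails for arbitrarily small multiples of this trajectory. ∎

**Remark 1.** The divergent integrals in Theorems 1 and 2 occur along piecewise constant switching signals. They therefore exclude every finite nonnegative $V$, continuous or not, for which $V+\int\varphi(|y|)\,dt$ is nonincreasing along each subsystem near the origin. In particular, replacing (3) by a less conservative generalized derivative, such as those in [1, Section VII], cannot improve the rates.

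## VII. Comments on the number of subsystems and the coefficients

It is natural to ask whether Theorem 2 depends on the third subsystem or on the irrational coefficient. Either can be removed at the expense of a larger dimension. The results of this section exclude Lyapunov functions by violating (4); they do not assert that a single trajectory has a divergent integral.

Both constructions have the form
$$\dot z=-z+H(u)w,\qquad\dot w=J(u)w-H(u)^Tz,\tag{12}$$
where $z$ and $w$ are real vectors, $y$ is a coordinate of $w$, the matrices $H$ and $J=-J^T$ are affine in $u$, and $u$ ranges over a polytope. The subsystems correspond to the vertices, and $\frac d{dt}\|x\|^2=-2\|z\|^2$. A *lossless motion* is a solution with $z\equiv0$, that is, one with $\dot w=J(u)w$ and $H(u)w=0$ almost everywhere. The following form of the invariance principle is used (cf. [8]).

**Lemma 6.** If $y(0)=0$ for every lossless motion on $\mathbb R_{\ge0}$, then $y\to0$ along every solution of (12).

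*Proof.* Let $t_k\to\infty$. Along a subsequence, $x(t_k+\cdot)$ converges locally uniformly and $u(t_k+\cdot)$ converges weak-*. Since (12) is affine in $u$, the limit is a solution. Its norm is constant, so it is lossless. Hence, $y(t_k)\to0$ along the subsequence. ∎

**Theorem 3.** For every gauge $\varphi$, there is a system (2) with two Hurwitz $25\times25$ matrices such that $y\to0$ along every solution and $\varphi$ is not admissible.

*Proof.* Select $\alpha\in\mathcal E(\vartheta)$ with $\vartheta(q):=\varphi(q^{-3})/q^2$, and let $\omega_1:=1$ and $\omega_2:=\alpha$. Let $w=(w_0,y,f_1,f_2,g_1,g_2)$, where

- $w_0$ and $y$ are scalars;
- $f_j$ is a real sinusoid of frequency $\omega_j$;
- $g_j$ is a sum of real sinusoids of frequencies $\omega_j$, $2\omega_j$, $1+\alpha$, and $1-\alpha$.

With sine and cosine coefficients as coordinates, $w\in\mathbb R^{22}$. Let $J$ annihilate $w_0$ and $y$ and differentiate the four functions, so that $J$ is skew-symmetric and generates translation. For $u\in[-1,1]$, define
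$$H(u)w:=\begin{bmatrix}uw_0-y-f_1(0)-f_2(0)\\ uf_1(0)-g_1(0)-w_0/8\\ uf_2(0)-g_2(0)-w_0/8\end{bmatrix}.$$
In terms of the initial data, and with $f:=y+f_1+f_2$, a motion is lossless exactly when
$$u(t)w_0=f(t),\qquad u(t)f_j(t)=g_j(t)+w_0/8,\quad j=1,2,\tag{13}$$
almost everywhere. For constant $u$, (13) forces $f_j=0$, then $g_j=0$ and $w_0=0$, and then $y=0$. Hence, both subsystems are Hurwitz.

Suppose that (13) holds on $\mathbb R_{\ge0}$. If $w_0=0$, then $f\equiv0$ and $y=0$. Otherwise, $ff_j=w_0g_j+w_0^2/8$. Time averaging shows that each $f_j$ has amplitude $|w_0|/2$. Since $\alpha$ is irrational, $\sup_{t\ge0}|f|=|y|+|w_0|$, and $|u|\le1$ forces $y=0$. Lemma 6 gives convergence.

Now let $|\alpha-m/q|<\vartheta(q)$ with $q$ large, so that $0\le m\le q$. Take
$$w_0=1,\quad y=\frac1{5q^2},\quad f_1=\frac{\cos t}2,\quad f_2=\frac{\cos(\alpha t+\pi/q)}2,\quad g_j=ff_j-\frac18.$$
The functions $g_j$ have the required frequencies, and these initial states are bounded independently of $q$. For $0\le t\le T:=1/|q\alpha-m|$, the number
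$$q(\alpha t+\pi/q)-mt=\pi+(q\alpha-m)t$$
is at distance greater than 2 from $2\pi\mathbb Z$. Hence, $t$ or $\alpha t+\pi/q$ is at distance at least $1/q$ from $2\pi\mathbb Z$, and
$$-1\le f(t)\le y+\tfrac12\big(1+\cos(1/q)\big)\le1.$$
Thus, $u=f$ gives a lossless motion on $[0,T]$. For any fixed $\kappa>0$ and all large such $q$, $T\varphi(\kappa y)\ge T\varphi(q^{-3})\ge q$. Therefore, (4) fails. ∎

**Theorem 4.** There are absolute constants $n_0$ and $m_0$ with the following property. Let a gauge satisfy $\varphi(2^{-k})\ge1/\Gamma(k)$ for all $k\ge1$, where $\Gamma$ is computable and takes positive integer values. Then there is a system (2) with at most $m_0$ integer $n_0\times n_0$ matrices, and with $y$ a coordinate, such that $y\to0$ along every solution and $\varphi$ is not admissible.

*Proof.* See the appendix. ∎

## VIII. Design example

**Example 1.** Consider the scalar plant $\dot z=Y_\sigma(t)\theta+v$, where $v$ is the control, $\theta\in\mathbb R^5$ is unknown, and
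$$Y_\sigma(t)=\begin{bmatrix}1&-u_1\cos t&u_1\sin t&-u_2\cos\alpha t&u_2\sin\alpha t\end{bmatrix},$$
with $u$ selected from (6) by $\sigma$. The plant has a constant bias $\theta_1$ and two harmonic disturbances with switched gains. Apply the gradient controller
$$v=-z-Y_\sigma(t)\hat\theta,\qquad\dot{\hat\theta}=Y_\sigma(t)^Tz,$$
which is the design of [1, Section VIII] without the signum term. With $\tilde\theta:=\theta-\hat\theta$, the orthogonal change of variables
$$y=\tilde\theta_1,\qquad\xi_1=e^{it}(\tilde\theta_2+i\tilde\theta_3),\qquad\xi_2=e^{i\alpha t}(\tilde\theta_4+i\tilde\theta_5)$$
transforms the closed loop into (5).

For irrational $\alpha\in(0,1)$, Theorem 1 shows that the bias is identified under every switching signal. If $\alpha=1/\sqrt2$, then $|\tilde\theta_1|^6$ is always integrable, while for each $p<6$ some initial state and some piecewise constant signal make $|\tilde\theta_1|^p$ nonintegrable. If $\alpha$ is a Liouville number, then the latter holds for every finite $p$. △

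## IX. Conclusion

Convergence of an output under arbitrary switching guarantees no prescribed LaSalle–Yoshizawa dissipation rate, even for Hurwitz linear subsystems that share a quadratic non-strict Lyapunov function. For the family (5), the admissible powers are characterized exactly by a Diophantine condition.

The dimensions 6 and 25 are not claimed to be minimal. Further work is needed to find the least dimension in which all powers can fail, and to decide whether a single family of integer matrices can exclude all computable rates at once.

## Appendix

### Proof of Lemma 1

Let the closed ball of radius $r$ lie in $\mathcal D$. Solutions that start in it remain in it. For almost all $t$, the derivative of $V(x(t),t)$ is at most $\max_{v\in\partial V}v^T[\dot x;1]$. By (3) and convex combination, this is at most $-\varphi(|y|)$. Integration gives (4) with $M=\max_{\|x\|\le r}\overline W(x)$.

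Conversely, let $\Phi_A$ be the fundamental matrix of $A(\cdot)$, with $\Phi_A(0)=I$, and define
$$V(x):=\|x\|^2+\sup_{A(\cdot)}\int_0^\infty\varphi(|L\Phi_A(t)x|)\,dt.$$
This function is convex, positive definite, and finite for $\|x\|<r$. Hence, it is locally Lipschitz there. If $\varphi$ is a power, then $V$ is finite everywhere by scaling. Concatenation of signals gives
$$V(e^{A_\sigma h}x)+\int_0^h\varphi(|Le^{A_\sigma t}x|)\,dt\le V(x).$$
Thus, the directional derivative of $V$ along $A_\sigma x$ is at most $-\varphi(|Lx|)$. For a convex function, that derivative equals $\max_{v\in\partial V(x)}v^TA_\sigma x$, which proves (3). ∎

### Proof of Lemma 2

Let $x(t)=\Phi(t)x(0)$ be the given solution, where $\Phi$ is its fundamental matrix. Select $r_k>0$, $k\ge0$, with $\sum_k\varphi(r_k)<\infty$. Then select $\eta_k>0$ such that
$$\sum_{j\ge0}\eta_j\le\tfrac12,\qquad4\|L\|\|x(0)\|\sum_{j\ge k}\eta_j\le r_k\quad\text{for all }k.$$

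Piecewise constant signals with values in $\{A_\sigma\}$ are weak-* dense among measurable signals with values in the convex hull. Weak-* convergence implies uniform convergence of transition matrices on compact intervals. Hence, a piecewise constant signal can be selected successively on the intervals $[k,k+1]$ so that its fundamental matrix $\Psi$ satisfies
$$\|S(t)-S(k)\|\le\eta_k\quad\text{on }[k,k+1],\qquad S:=\Phi^{-1}\Psi.$$

It follows that $S(t)$ converges to some $S_\infty$ with $\|S_\infty-I\|\le1/2$, and that $\|S(t)-S_\infty\|\le2\sum_{j\ge k}\eta_j$ on $[k,k+1]$. The switched trajectory $\hat x:=\Psi S_\infty^{-1}x(0)$ satisfies
$$\hat x-x=\Phi\,(S-S_\infty)S_\infty^{-1}x(0).$$
Since $\|\Phi\|\le1$ and $\|S_\infty^{-1}\|\le2$, its output satisfies $|\hat y-y|\le r_k$ on $[k,k+1]$. Therefore, $\varphi(|y|/2)\le\varphi(|\hat y|)+\varphi(r_k)$ there, and the claim follows by integration. ∎

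### Proof of Lemma 4

Fix $w^*=(0,\xi_1,\xi_2)\in K$. Prescribe a smooth function $z$ with compact support in $(0,1/2)$, and use the feedback
$$u=(y-z-\dot z)\frac{a}{\|a\|^2}+\frac12[-a_2;a_1].$$
The first equation of (5) then holds identically. Along $G_tw^*$, $0\le t\le1/2$, the bounds $\cos(1/2)\le\|a\|\le\sqrt2$ hold. Hence, if $w(0)$ is close to $w^*$ and $z$ is small in $C^1$, then the feedback is smooth and $\|u\|<1$. Let $E(w,z)$ be the value at time $1/2$ of the solution of the remaining equations that starts at $w$. Then $E(w,0)=G_{1/2}w$.

By (8), the derivative of $E$ with respect to $z$ at $(w^*,0)$ is
$$z\mapsto\int_0^{1/2}G_{1/2-t}\big(-1,-a_2(t)/2,\,a_1(t)/2\big)\,z(t)\,dt,$$
where $a$ is evaluated along $G_tw^*$. For $v=(v_0,v_1,v_2)\in\mathbb R\times\mathbb C^2$, the vector $G_{1/2}v$ is orthogonal to the range of this map exactly when
$$-2v_0-\operatorname{Re}(e^{i\alpha t}\xi_2)\operatorname{Re}(e^{it}v_1)+\operatorname{Re}(e^{it}\xi_1)\operatorname{Re}(e^{i\alpha t}v_2)\equiv0.$$
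The coefficients at the frequencies $0$, $1+\alpha$, and $1-\alpha$ give
$$v_0=0,\qquad \xi_2v_1=\xi_1v_2,\qquad \bar\xi_2v_1=\xi_1\bar v_2.$$
Equivalently, $v_0=0$ and $v_1/\xi_1=v_2/\xi_2$ is real, that is, $v\in\mathbb Rw^*$. The range is therefore the four-dimensional orthogonal complement of $G_{1/2}w^*$.

Select $z_1,\dots,z_4$ whose images form a basis of the range, and consider
$$E\Big(w,\sum_{j=1}^4b_jz_j\Big)-\lambda w'=0.$$
At $(w,w',b,\lambda)=(w^*,G_{1/2}w^*,0,1)$, the derivative with respect to $(b,\lambda)\in\mathbb R^5$ is invertible. The implicit function theorem provides a smooth local solution $(b,\lambda)$, as a function of $(w,w')$, with $\lambda>0$. By local uniqueness, $b=0$ when $w'=G_{1/2}w$. Hence, $\|b\|\le C\delta$, and (7) bounds the cost by $C\delta^2$. Compactness of $K$ makes the constants uniform. ∎

### Proof of Theorem 4

The proof proceeds in three steps. A counter program is encoded by polytopes, the polytopes define a differential inclusion, and the inclusion is realized by lossless motions.

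*Step 1: The program.* A counter program uses jumps, increments, and zero tests that decrement a nonzero register. There is a fixed counter program that computes the value $g_e(k)$ of the $e$-th partial computable function from the inputs $e$ and $k$ [18]. Hence, there is a fixed program, with registers $e,k,j$, some work registers, and a marked jump instruction, that acts as follows when started at the mark with empty work registers.

1. It computes $g_e(k)$, preserving $e$ and $k$ and without using $j$.
2. It compares $j$ with $g_e(k)$, using at most $g_e(k)$ decrements of $j$, and halts if $j\ge g_e(k)$.
3. Otherwise, it restores and increments $j$, empties the work registers, and returns to the mark.

Select $e$ such that $g_e$ is total and $g_e(k)=k\Gamma(2k)$ for $k\ge1$. Allow registers to hold the value $\infty$, which is nonzero and is unchanged by increments and decrements. For finite $k$, the run described above halts for every $j$, including $j=\infty$. From $j=0$, it visits the mark at least $g_e(k)$ times.

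Represent configurations by points $r\in[0,1]^d$. One coordinate holds a rational code of the current instruction. Each other coordinate $r_i$ represents the register value $\lfloor\log_2(1/r_i)\rfloor$, with $r_i=0$ representing $\infty$. An increment is the relation $r_i'=r_i/2$, a successful zero test is $r_i'=r_i=1$, and a decrement is $r_i'=2r_i$. The instruction codes are prescribed, and the other coordinates are unchanged.

Each branch of each nonhalting instruction thus defines a rational polytope $Q$ of pairs $(r,r')\in[0,1]^{2d}$. On it, $r'$ represents the successor of the configuration represented by $r$. In the polytope $Q_*$ of the marked instruction, require in addition that the work coordinates equal 1 and that the coordinate of register $e$ equals $2^{-e}$. Write $\hat r$ for the coordinate of register $k$. Then no infinite sequence of transitions begins with a pair in $Q_*$ that has $\hat r>0$.

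*Step 2: The inclusion.* Let $\zeta=(\chi,r,r',y)\in[0,1]^D$, with $D=2d+3$. The clock $\chi$ lies on the boundary of the unit square, whose sides in cyclic order are $S_1,\dots,S_4$. Define finitely many pairs $(P_l,v_l)$ of a polytope and a velocity by the following table, with one pair for each choice of $Q$ and of signs. In every pair, $\dot\chi$ is the forward unit tangent of the side, and unlisted velocity components are zero.

| Clock | Further constraints | Velocity |
|---|---|---|
| $\chi\in S_1$ | $y=0$ | $\dot r'\in\{\pm1\}^d$ |
| $\chi\in S_2$ | $(r,r')\in Q$; $y\le\hat r$ if $Q=Q_*$, and $y=0$ otherwise | $\dot y=\pm1$ |
| $\chi\in S_3$ | $y=0$ | $\dot r\in\{\pm1\}^d$ |
| $\chi\in S_4$ | $y=0$, $r=r'$ | clock only |

A *path* is an absolutely continuous $\zeta$ such that, almost everywhere, $\dot\zeta=\sum_l\lambda_lv_l$ for a measurable probability vector $\lambda$ with $\lambda_l>0$ only if $\zeta\in P_l$. By continuity, a path always lies in $\bigcup_lP_l$.

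At a corner of the square, every available value of $\dot\chi$ is nonzero. Since $\dot\chi=0$ almost everywhere on a level set of $\chi$, the clock spends zero time at corners. It therefore circles the square at unit speed. By the table, each lap performs one transition from Step 1, and its second entry becomes the first entry of the next transition. If $y(0)>0$, then the first pair lies in $Q_*$ and has $\hat r>0$. Hence, every path on $\mathbb R_{\ge0}$ has $y(0)=0$.

Conversely, fix $k\ge2$ and encode the run from $j=0$ by exact powers of two. A path follows this run by moving $r'$ to the next configuration on $S_1$ and moving $r$ to $r'$ on $S_3$. At each visit to the mark, $y$ can be raised to $2^{-k}$, held for half a unit of time, and lowered again while $\chi\in S_2$. This path has $y=2^{-k}$ for a total time of at least $g_e(k)/2$.

*Step 3: The matrices.* Write $P_l=\{\zeta\mid B_l\zeta\le\beta_l\}$ with integer data. Include the inequalities $0\le\zeta\le1$, so that each $B_l$ is injective. Let the positive integer $M$ bound all entries of $\beta_l-B_l\zeta$ on $[0,1]^D$.

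Let $w=(w_0,w_1,w_2)\in\mathbb R\times\mathbb R^D\times\mathbb R$, with the last coordinate of $w_1$ as the output. Let $u=(\lambda,b,\nu)$, where $\lambda$ is a probability vector, $b\in[-1,1]^D$, and each vector $\nu_l$ has entries in $[0,M]$. Define
$$J(u)w:=(0,\ bw_2,\ -b^Tw_1),$$
and let $H(u)w$ consist of the blocks
$$bw_2-w_0\sum_l\lambda_lv_l\qquad\text{and}\qquad\lambda_l(\beta_lw_0-B_lw_1)-\nu_lw_0\quad\text{for all }l.$$
These matrices are affine in $u$ and integer at the vertices, and $J$ is skew-symmetric. The index $e$ affects only the values of some entries, so the dimension and the number of vertices are absolute constants.

Along a lossless motion, $w_0$ is constant. If $w_0=0$, then $\lambda_lB_lw_1=0$ for all $l$, and hence $w_1=0$. If $w_0\ne0$, then $w_1/w_0$ is a path, because $\nu_l\ge0$. By Step 2 and Lemma 6, the output tends to zero along every solution.

Conversely, each path $\zeta$ yields a lossless motion through
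$$w=\big(1,\ \zeta,\ (D+1-\|\zeta\|^2)^{1/2}\big),\qquad b=\dot\zeta/w_2,\qquad\nu_l=\lambda_l(\beta_l-B_l\zeta).$$
Here $w_2\ge1$, so $b\in[-1,1]^D$, and $\|w\|^2=D+2$. Apply this to the paths of Step 2 and scale by any fixed $\kappa>0$. For all large $k$, the integral in (4) is at least
$$\tfrac12\,g_e(k)\,\varphi(\kappa2^{-k})\ge\tfrac12\,k\,\Gamma(2k)\,\varphi(2^{-2k})\ge k/2.$$
Hence, (4) fails, and $\varphi$ is not admissible. ∎
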